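\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\epslow}{\ensuremath{\epsilon_\mathrm{low}}}
\newcommand{\epshigh}{\ensuremath{\epsilon_\mathrm{high}}}
\newcommand{\epsopt}{\ensuremath{\epsilon_\mathrm{opt}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{center}
\textbf{\Large A Lower Bound for $\mathbf{L_\infty}$ Approximation by Step Functions\\[3pt]
with Sequential Access to the Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
For $n$ presorted values, one pass with a constant number of words of memory decides whether there is a $b$-step approximation with a given $L_\infty$ error.
It is shown that finding the exact optimal error by sequential passes is much harder.
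For the worst $b$, an algorithm making $p\ge 2$ passes needs $n^{\Omega(1/\log p)}/p^{O(1)}$ bits, even for unweighted integers of $O(p^2\log n)$ bits.
When the length of the numbers is unrestricted and a word holds one number, an algorithm with polylogarithmically many words needs $2^{\Omega(\sqrt{\log n})}$ passes.
These bounds are unconditional, allow randomization and passes in both directions, and also hold for reduced isotonic regression.
The second is nearly tight: for weighted data and any $b$, a randomized algorithm with $O(\sqrt{\log n})$ words takes $2^{O(\sqrt{\log n\log\log n})}$ passes.

\noindent
\textbf{Keywords}: step function approximation; reduced isotonic regression; maximum error histogram; multi-pass streaming; reversible pebbling

\section{Introduction}

Write \inter{i}{j} for the integers from $i$ to $j$.
The data is a sequence of values $y_1,\ldots,y_n$ with positive weights $w_1,\ldots,w_n$, and it is \textit{unweighted} if every weight is 1.
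A \textit{$b$-step function} is a function $\phi$ on \inter{1}{n} that is constant on each part of some partition into at most $b$ intervals.
Its error is $\max_i w_i|\phi_i-y_i|$, and \epsopt\ denotes the least error of such a function.
In \textit{reduced isotonic regression} $\phi$ must also be nondecreasing.
A \textit{feasibility test} decides if $\epsilon\ge\epsopt$.
It works from left to right, making each step as long as error $\epsilon$ permits.

Building on~\cite{FV,GuhaShim} and others, Stout~\cite{Stout} found \epsopt\ for presorted data in $O(n+\log n\cdot b(1+\log (n/b)))$ time and $\Theta(n)$ space.
We ask how far the space can be reduced if the data may be reread sequentially.
There is reason to expect a large reduction at little cost, since a feasibility test is a single scan that keeps $O(1)$ numbers, and Stout's search needs only $O(\log n)$ tests.
We show that choosing the values to test is inherently expensive.

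The model is as follows.
A \textit{pass} reads all of the data, in increasing or decreasing order of index.
The directions are fixed in advance (adaptive choices can be simulated by twice as many alternating passes).
An algorithm \textit{uses $s$ bits} if it retains at most $s$ bits between items and its answer is determined by its final memory.
It knows $n$, $b$, and its position, has free random bits, may perform arbitrary computations, and must be correct with probability at least $2/3$.
A \textit{word} holds an index, an input number, or the error of an interval.
For $B$-bit integer data this is $O(B+\log n)$ bits.

With $O(1)$ words, \epsopt\ can be found for unweighted data by bisecting on the error, as in~\cite{Karras}, which takes $O(B)$ passes.
It can also be found one step at a time, which takes $O(b\log n)$ passes (Section~\ref{sec:cones}).
Approximating it takes one pass and little memory when $b$ is small~\cite{Guha}.
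For the related problem of minimizing the largest interval sum, Konrad and Kozma~\cite{KonradKozma} showed that an exact one-pass algorithm needs $\Omega(n)$ bits.
For several passes, the strongest earlier bounds we know of come from selection, which is the special case where the data consists of widely separated pairs.
For selection the memory needed is roughly $n^{1/p}$~\cite{GuhaMcGregor,MunroPaterson}, and for planar linear programming it is roughly $n^{\Theta(1/p)}$~\cite{AKZ}.
Bounds of this form say nothing once $p$ reaches $\log n$.

We replace the exponent $1/p$ with $\Omega(1/\log p)$.
For long enough numbers and polylogarithmically many words, we show that working one step at a time has essentially the best dependence on $b$ until $b$ reaches $2^{\Theta(\sqrt{\log n})}$.
We then give an algorithm showing that the number of passes stops growing soon after that point.

\section{The Lower Bound}\label{sec:lower}

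The construction has three parts:
\begin{enumerate}
\item Make the feasibility test carry out table lookups that read the digits of the error being tested.
\item Have the test remember only a few digits at a time, so that the tables are small.
\item Put the information about each digit at an address that depends on the previous digit, and mask it so that it cannot be recognized without that address.
\end{enumerate}
The second part uses Bennett's pebbling strategy for reversible computation~\cite{Bennett}.
The third is in the spirit of the hidden-pointer chasing of Assadi, Chen and Khanna~\cite{ACK}, and its entropy estimate is of a kind that is standard for pointer chasing~\cite{NW}.
We prove two theorems, both of which also hold for the error of reduced isotonic regression.

\begin{theorem}\label{thm:space}
Let $p\ge1$, $d=\lceil\log_{3/2}(p+2)\rceil$, and $b=2\cdot3^d+1$.
Any $p$-pass algorithm that determines \epsopt\ for $n$ unweighted integers of $O(p^2\log n)$ bits uses $\Omega(n^{1/(d+1)}/p^7)$ bits.
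\end{theorem}

\begin{theorem}\label{thm:passes}
For every $\gamma\in(0,1)$ there are $c>0$ and $b_0$ such that the following holds whenever $b_0\le b\le 2^{c\sqrt{\lg n}}$.
Any algorithm that determines \epsopt\ for $n$ unweighted integers of $O(b\log n)$ bits, using at most $n^{c/\lg b}$ words, makes more than $b^{1-\gamma}$ passes.
In particular, for the largest such $b$, an algorithm using at most $2^{\sqrt{\lg n}}$ words makes $2^{\Omega(\sqrt{\log n})}$ passes.
\end{theorem}

\subsection{Feasibility Tests as Table Lookups}

A \textit{table} is a list of pairs (key, value) of integers in \inter{0}{R}, increasing in both coordinates.
\textit{Looking up} $x$ returns the value of the first pair whose key exceeds $x$.
Given tables numbered $1,\ldots,N$ and $e\in\inter{0}{R}$, the \textit{walk} for $e$ starts with $x_0=0$ and obtains $x_t$ by looking up $x_{t-1}+e$ in table $t$.

Let $P=2R$, and let $\tau\in\inter{0}{R}$ be a target.
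Form unweighted data as follows.
The first item is 0.
Then, for $t=1,\ldots,N$, each pair $(\kappa,\nu)$ of table $t$ contributes a \textit{high item} $(t+1)P+\kappa$ followed by a \textit{low item} $tP+\nu$.
The last item is $(N+2)P+\tau$.

\begin{lemma}\label{lem:tables}
Suppose every lookup in the walk for $e$ is defined.
Then error $P+e/2$ can be achieved with $N+1$ steps iff $x_N+e\ge\tau$, and in that case it can be achieved by a nondecreasing function.
\end{lemma}

\noindent\textit{Proof.}
An interval can be a step iff its maximum and minimum differ by at most $2P+e$.
We claim that step $t+1$ of the feasibility test starts at the high item of the pair found by lookup $t$ (at the first item if $t=0$).
If so, the step contains the item $tP+x_t$, and no later item is smaller.
It therefore ends just before the first item exceeding $(t+2)P+x_t+e$.
The items of table $t$, and the low items of table $t+1$, are at most $(t+1)P+R$.
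Hence for $t<N$ the next step starts at the first high item of table $t+1$ whose key exceeds $x_t+e$, which proves the claim by induction.
For $t=N$ the step includes the last item iff $\tau\le x_N+e$.
The step values $tP+x_t+P+e/2$ increase with $t$.
\hfill$\Box$

\subsection{The Pebbling Schedule}

There are \textit{levels} $1,\ldots,K$, each of which can hold a pebble.
A \textit{move} on level $j$ places a pebble there if it has none, and otherwise removes it.
The move is \textit{legal} if $j=1$ or level $j-1$ has a pebble.
Fix $k\ge2$.
Bennett's schedule, written as a sequence of levels, is given by $S_0=(1)$ and
\[
S_{d+1}=S_d^{0}\,S_d^{1}\cdots S_d^{k-2}\,S_d^{k-1}\,S_d^{k-2}\cdots S_d^{1}\,S_d^{0},
\]
where $S_d^i$ is $S_d$ with $ik^d$ added to every entry.
Let
\[
K=k^d,\qquad L=(2k-1)^d,\qquad h=(k-1)d+1 .
\]
Then $S_d$ is a palindrome of length $L$ in which $K$ occurs once.
Started with no pebbles, it is legal, ends with only level $K$ pebbled, and never has more than $h-1$ pebbles below level $K$.
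This follows by induction, since the net effect of $S_d^i$ is to toggle level $(i+1)k^d$, and for $i>0$ it is always run while level $ik^d$ is pebbled.
We need one further property.

\begin{lemma}\label{lem:schedule}
If $1,1,2,2,\ldots,K\!-\!1,K\!-\!1$ is a subsequence of $p$ consecutive copies of $S_d$, then $p+1\ge((k+1)/2)^d$.
\end{lemma}

\noindent\textit{Proof.}
Let $p_d$ be the number of copies needed to contain $1,1,\ldots,K,K$.
Then $p_0=2$ and $p+2\ge p_d$.
Consider an occurrence of the pattern for $d+1$ in $p_{d+1}$ copies of $S_{d+1}$, and cut each copy into two halves just after $S_d^{k-1}$.
A half contains at most one copy of each $S_d^i$, and only first halves contain $S_d^{k-1}$.
The pattern is a concatenation of $k$ shifted patterns for $d$.
Each of the first $k-1$ crosses at least $p_d-1$ boundaries between halves, and the last crosses at least $2(p_d-1)$.
The occurrence ends in a first half, so it crosses at most $2(p_{d+1}-1)$ boundaries.
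Thus $p_{d+1}-1\ge\frac{k+1}{2}(p_d-1)$.
\hfill$\Box$

\subsection{Constructing the Data}\label{sec:data}

Let $d\ge1$ and $m\ge2$, and set
\[
M=2m,\qquad Q=M^h,\qquad U=Q^K,\qquad V=mU,\qquad G=2V,\qquad R=GQ .
\]
Each level $j<K$ has two \textit{secrets} $u_j,v_j\in\inter{0}{m-1}$.
For the top level $v_K=0$ and $u_K\in\{0,1\}$.
The data will not depend on $u_K$.
Define
\[
z_j=u_j+v_j,\qquad a_j=m+u_j-v_j,\qquad Z_j=\sum_{i\le j}z_iQ^{K-i},\qquad e=Z_K .
\]
Both $z_j$ and $a_j$ lie in \inter{0}{M-1}, so the $z_j$ are the base $Q$ digits of $e$, and $e<U$.

At any point in the schedule $S_d$, a \textit{state} assigns a digit in \inter{0}{M-1} to each pebbled level.
We identify it with the base $M$ number formed by these digits, lower levels being more significant.
Thus every state is less than $Q$, and the empty state is 0.
The \textit{true state} assigns $a_j$ to each pebbled level $j$.

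Each move is represented by two tables.
Consider a move on level $j$, and let $W$ be $M$ raised to the number of pebbled levels above $j$.
Then $MW\le Q$, and $\delta=Q^{K-j}/W$ is an integer.
A state $\sigma$, either before or after the move, splits into two numbers.
Its \textit{address} $\lambda$ is formed by the digits of the levels below $j$.
Its \textit{remainder} $\xi<MW$ is formed by the digit of level $j$, taken to be $m$ if $j$ has no pebble, followed by the digits of the levels above $j$.
The order of the states is the lexicographic order of the pairs $(\lambda,\xi)$.

The move has its own two arrays $\alpha$ and $\beta$, indexed by \inter{0}{Q-1} and with entries in \inter{0}{V-1}.
Its tables are
\[
\begin{array}{lll}
\text{first:}& \bigl(\,G(\sigma+1),\;\; G\lambda+\alpha[\lambda]+\delta\xi\,\bigr) & \text{for each state $\sigma$ before the move,}\\[3pt]
\text{second:}& \bigl(\,G\lambda+\beta[\lambda]+\delta(\xi+1),\;\; G\sigma\,\bigr) & \text{for each state $\sigma$ after the move.}
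\end{array}
\]
Since $\delta(\xi+1)\le MQ^{K-j}\le U$ and $V-1+U<G$, these are valid tables for any choice of the arrays.

The true states before and after the move have the same address $\lambda^*$.
Let
\[
\theta=\begin{cases}Z_{j-1}+2v_jQ^{K-j}&\text{if the move places a pebble,}\\
Z_{j-1}+2u_jQ^{K-j}&\text{if it removes one,}\end{cases}
\]
so $0\le\theta<U$.
Call the move \textit{aligned} if $\beta[\lambda^*]-\alpha[\lambda^*]=\theta$.
Note that $\lambda^*$ and $\theta$ involve only the secrets of levels below $j$ and \textit{one} secret of level $j$.
They never involve $u_K$, because the pebble on level $K$ is never removed.
Form the data from these $2L$ tables, in the order of the schedule, with target $\tau=G(m+1)$.

\begin{lemma}\label{lem:value}
If every move is aligned then the optimal error with $2L+1$ steps is $P+(Z_{K-1}+1)/2$, with or without the isotonic constraint.
\end{lemma}

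\noindent\textit{Proof.}
We show that between moves the walk for $e$ is at $G$ times the true state.
This holds at the start.
Suppose it holds before a move on level $j$, and let $\xi$ and $\xi'$ be the remainders of the true states before and after it.
Since $0\le e<G$, the first lookup returns $G\lambda^*+\alpha[\lambda^*]+\delta\xi$.
Taking the plus sign for a placement and the minus sign for a removal,
\[
Z_j-\theta=\pm(u_j-v_j)Q^{K-j}=\pm(a_j-m)W\delta=\delta(\xi'-\xi).
\]
Hence the number looked up in the second table is
\[
G\lambda^*+\beta[\lambda^*]+\delta\xi'+(e-Z_j).
\]
If $j=K$ then $e-Z_j=0$, and otherwise $0\le e-Z_j<MQ^{K-j-1}\le\delta$.
So the first key exceeding this number is that of the new true state, as required.

The walk therefore ends at $G(m+u_K)$.
By Lemma~\ref{lem:tables}, error $P+(Z_{K-1}+u_K)/2$ is infeasible for $u_K=0$, and is achieved by a nondecreasing function for $u_K=1$.
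For unweighted integer data $2\epsopt$ is an integer, and the lemma follows.
\hfill$\Box$

\medskip
The data has at most $4LQ+2$ items.
It can be extended to any length $n\ge4LQ+2$ by repeating the initial 0.
Its largest value is at most $(2L+3)P=n^{O(K)}$, so the items have $O(K\log n)$ bits.

\subsection{Hiding the Digits}

\begin{lemma}\label{lem:main}
Let $k\ge2$ and $d,p,s\ge1$ satisfy
\[
p+1<\Bigl(\frac{k+1}{2}\Bigr)^d\qquad\text{and}\qquad n\ge5L\,(72L^2ps)^h .
\]
Then no $p$-pass algorithm using $s$ bits determines the optimal $(2L+1)$-step error of $n$ unweighted integers of $O(K\log n)$ bits, with or without the isotonic constraint.
\end{lemma}

\noindent\textit{Proof.}
Use the construction with $m=36L^2ps$.
Choose the secrets of the levels below $K$, and a \textit{mask} $r\in\inter{0}{V-1}$ for each move, uniformly and independently.
Let $\omega$ denote all of these choices.
For each move, \textit{plant} the entries
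\[
\alpha[\lambda^*]=r,\qquad \beta[\lambda^*]=(r+\theta)\bmod V,
\]
and choose all other array entries uniformly and independently.
The probability that some move is not aligned is at most $LU/V=L/m$.
Suppose there is an algorithm.
By Lemma~\ref{lem:value} we can fix its random bits so that a function of its final memory equals $z_{K-1}$ with probability at least $2/3-L/m$.

Give each of the $2L$ arrays to a different player.
A player can generate the items of its own table, and the first and last players also generate the fixed items at the ends.
In each pass the players in turn run the algorithm on their items and announce its memory.
Thus each player sends $p$ messages of $s$ bits, each determined by its array and the earlier messages.
An array is \textit{consistent} for a player, given a partial transcript, if it would have produced all of that player's messages in the transcript.

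Call the two consecutive turns of the players of a move a \textit{visit} to the level of that move.
Since $S_d$ is a palindrome, the levels visited form $p$ copies of $S_d$, whatever the directions of the passes.
Let $t_0=0$, and let $t_j$ be the index of the second visit to level $j$ after visit $t_{j-1}$, or $\infty$ if there is none.
By Lemma~\ref{lem:schedule}, $t_{K-1}=\infty$.

\medskip
\noindent\textit{A delayed experiment.}
A player of level $j$ is \textit{asleep} before visit $t_{j-1}$ and \textit{awake} from then on.
In the delayed experiment $\omega$ is chosen as before, but the arrays are not fixed.
At each of its turns a player draws a fresh array and sends the message it determines.
A sleeping player draws uniformly from its consistent arrays, ignoring $\omega$.
An awake player draws uniformly from its consistent arrays that contain its planted entry, and sends zeros if there are none.

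Fix $j\in\inter{1}{K-1}$, and let $\pi$ be the transcript of this experiment before visit $t_j$.
During this time the players of levels above $j$ are asleep.
There is at most one visit to level $j$ in which its players are awake, and the schedule determines which visit that is.
So one of $u_j,v_j$, and all masks of level $j+1$, have not been used.
They are uniform and independent given $\pi$ and the rest of $\omega$.
A move on level $j+1$ is legal only when level $j$ is pebbled, so $a_j$ is the last digit of its true address.
Therefore, given $\pi$:
\begin{enumerate}
\item[(a)] each value of $z_j$ has probability at most $1/m$;
\item[(b)] for a player of level $j+1$, each value of $\lambda^*$ has probability at most $1/m$, and the number planted there is uniform and independent of $\lambda^*$.
\end{enumerate}
By (a) with $j=K-1$, in the delayed experiment the final memory yields $z_{K-1}$ with probability at most $1/m$.

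\medskip
\noindent\textit{Comparing the experiments.}
Let $\mu_i(\pi)$ be the fraction of all arrays that are consistent for player $i$ given $\pi$.
Let $\mu_i^\omega(\pi)$ be the corresponding fraction of the arrays containing its planted entry.
For a complete transcript $\pi$, let $\pi_i$ be the prefix during which player $i$ is asleep, and let
\[
\rho_i=\mu_i^\omega(\pi_i)/\mu_i(\pi_i).
\]
Given $\omega$ the real arrays are independent, so the real probability of $\pi$ is $\prod_i\mu_i^\omega(\pi)$.
Suppose $\pi$ is possible in the delayed experiment, which implies that every $\mu_i(\pi_i)$ is positive.
If every $\rho_i$ is positive then the probabilities of each player's messages telescope, and the delayed probability of $\pi$ is
\[
\prod_i\mu_i(\pi_i)\,\frac{\mu_i^\omega(\pi)}{\mu_i^\omega(\pi_i)}.
\]
If some $\rho_i$ is 0 then the real probability is 0.
In both cases the real probability is $\prod_i\rho_i$ times the delayed one.
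Hence the total variation distance between the two distributions of $(\omega,\pi)$ is
\begin{equation}\label{eq:tv}
\Ex\Bigl(1-\prod_i\rho_i\Bigr)^{+}\ \le\ \sum_i\Ex\,(1-\rho_i)^{+},
\end{equation}
where $x^+=\max(x,0)$ and expectations refer to the delayed experiment.

Players of level 1 have $\rho_i=1$.
For any other player, condition on $\pi_i$ and let $X$ be uniform on its consistent arrays.
If $x$ is planted at address $\lambda$ then $\rho_i=V\Pr[X[\lambda]=x]$.
The average of $(1-\rho_i)^+$ over uniform $x$ is thus the total variation distance $\Delta_\lambda$ between $X[\lambda]$ and the uniform distribution.
By Pinsker's inequality and the subadditivity of entropy,
\[
\sum_\lambda\Delta_\lambda^2\ \le\ \sum_\lambda\bigl(\lg V-H(X[\lambda])\bigr)\ \le\ Q\lg V-H(X)\ =\ \lg\frac1{\mu_i(\pi_i)} .
\]
Using (b) and the Cauchy--Schwarz inequality,
\[
\Ex\bigl[(1-\rho_i)^+\mid\pi_i\bigr]\ =\ \sum_\lambda\Pr[\lambda^*=\lambda\mid\pi_i]\,\Delta_\lambda\ \le\ \sqrt{\frac1m\lg\frac1{\mu_i(\pi_i)}}\,.
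\]
Now $\mu_i(\pi_i)$ is the product of the conditional probabilities of the messages that the player sent while asleep.
So $\Ex\lg(1/\mu_i(\pi_i))$ is a sum of at most $p$ conditional entropies of $s$-bit messages, and is at most $ps$.
By concavity of the square root, (\ref{eq:tv}) is at most $2L\sqrt{ps/m}=1/3$.
This gives $2/3-L/m\le 1/m+1/3$, which is false.
\hfill$\Box$

\subsection{Choosing the Parameters}\label{sec:params}

For Theorem~\ref{thm:space} take $k=2$, so that $L=3^d$, $h=d+1$, and $K=2^d=O(p^2)$.
The first condition of Lemma~\ref{lem:main} holds, so for a correct algorithm the second must fail.
Since $5L\le5^{d+1}$, we get $n<(360\cdot9^dps)^{d+1}$.
The theorem follows because $9^d=O(p^6)$.

For Theorem~\ref{thm:passes} fix $k$ so that $(k+1)/2\ge(2k-1)^{1-\gamma/2}$, and take the largest $d$ with $2L+1\le b$.
To use up the other $b-2L-1$ steps, put that many of the values $\ldots,-6P,-3P$ in front of the data.
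Since $2P+e<3P$, each is a step by itself.
We have $L=\Omega(b/k)$, so $p=\lfloor b^{1-\gamma}\rfloor$ satisfies the first condition of Lemma~\ref{lem:main} when $b_0$ is large.
The memory is $s=O(n^{c/\lg b}\,b\log n)$ bits, and $h\le k\lg b$.
Hence for $c\le1$,
\[
\lg\bigl(5L(72L^2ps)^h\bigr)=O\bigl(k\lg b\,(\lg b+\lg\lg n)+kc\lg n\bigr)=O(kc\lg n).
\]
For small enough $c$ this is at most $\frac12\lg n$, so the second condition holds, with room for the added values.
Both theorems are now proved.

\section{A Nearly Matching Algorithm}\label{sec:upper}

As in~\cite{Stout}, the algorithm maintains bounds $\epslow<\epsopt\le\epshigh$ and narrows them with feasibility tests.
Its memory is too small for an interval tree, so it proceeds differently:
\begin{enumerate}
\item Measure the remaining uncertainty by the area between the greedy partitions for the two bounds.
\item By random sampling, make most of this area certain with respect to the preceding $1,2,4,\ldots$ steps. Each doubling only requires solving subproblems of much smaller area.
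\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $q$ be an integer with $\lg n\le q\le n$.
For weighted data and any $b\le n$, with probability $1-O(1/n)$ one can find \epsopt\ and output an optimal approximation using left-to-right passes and either
\begin{itemize}
\item $O(q)$ words and $(\log n)^{O(\log n/\log q)}$ passes, or
\item $O(\log n/\log q)$ words and $q\,(\log n)^{O(\log n/\log q)}$ passes.
\end{itemize}
In particular, $O(\sqrt{\log n})$ words and $2^{O(\sqrt{\log n\log\log n})}$ passes suffice.
\end{theorem}

Below, ``with high probability'' means with failure probability at most $n^{-8}$.

\subsection{Cones}\label{sec:cones}

For $0\le x<v\le n$ let $E(x,v)$ be the error of making \inter{x+1}{v} a single step, and let $E(x,x)=0$.
Define
\[
D(x,v)=\max_{x<i\le j\le v}\ \frac{y_i-y_j}{1/w_i+1/w_j}.
\]
Then $E(x,v)$ is the larger of the values of $D(x,v)$ for the data and for its negation.
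To compute $D(x,v)$, let $\eta_j$ be the maximum over $i$ for fixed $j$, and keep a candidate $\eta$, initially 0.
We have $\eta_j>\eta$ iff $\max_{x<i\le j}(y_i-\eta/w_i)>y_j+\eta/w_j$.
One pass picks a uniformly random such $j$, and a second replaces $\eta$ by $\eta_j$.
In expectation this at least halves the number of such $j$.
Thus $E(x,v)$ is found with $O(1)$ words and, with high probability, $O(\log n)$ passes.

Begin by testing $\epsilon=0$.
If it is infeasible, set $\epslow=0$ and $\epshigh=\infty$.
Let
\[
f(x)=\max\{v:E(x,v)\le\epslow\},\qquad g(x)=\max\{v:E(x,v)<\epshigh\}.
\]
Both are nondecreasing in $x$, and $f\le g$.
As the bounds improve, $f$ can only increase and $g$ can only decrease.
Their iterates $f^t(x)$ and $g^t(x)$ can be followed in one pass with $O(1)$ words, by comparing $\max(y_i-\epsilon/w_i)$ with $\min(y_i+\epsilon/w_i)$ over the current step.
The \textit{cone} of $x$ with length $k$ is
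\[
C(x,k)=\{(t,v):\ 1\le t\le k,\ \ f^t(x)<v\le g^t(x)\}.
\]
Cones only shrink.
If $C(0,b)$ is empty then $g^b(0)=f^b(0)<n$, so no error below \epshigh\ is feasible and $\epsopt=\epshigh$.
One more pass then outputs the steps.

When item $v>x$ is read we know the numbers $t_f$ and $t_g$ of the steps containing it in the two greedy partitions starting after $x$.
We have $(t,v)\in C(x,k)$ iff $t_g\le t<t_f$ and $t\le k$.
So one pass with $O(1)$ words finds the size of a cone and, by reservoir sampling, a uniformly random point of it.

A cone of length 1 can be emptied directly.
While $f(x)<g(x)$, take the middle $v$ of \inter{f(x)+1}{g(x)}, compute $E(x,v)$, and test it.
Each test halves the interval, so this takes $O(\log^2n)$ passes.
For unweighted data $E(x,v)$ takes one pass, so $O(\log n)$ passes suffice.
Doing this for each step in turn is the method mentioned in the introduction.

\subsection{Emptying a Cone}

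The procedure \textsf{Empty}$(x,k)$ improves the bounds until $C(x,k)$ is empty.
See Figure~\ref{fig:empty}.
It saves the bounds in force when it is called.
Let $C$, $A$, and $I_t$ denote $C(x,k)$, its size, and \inter{f^t(x)}{g^t(x)} under these \textit{saved} bounds.
Everything else refers to the current bounds.

Let $\ell$ be a power of 2.
For $(t,v)\in C$, let $t_0$ be the largest multiple of $\ell$ less than $t$.
A \textit{source} of $(t,v)$ is an $x'\in I_{t_0}$ such that
\[
f^{t-t_0}(x')<v\le g^{t-t_0}(x').
\]
The point is \textit{$\ell$-open} if it has a source.
By monotonicity its sources form an interval, which two binary searches find in $O(\log n)$ passes.

\begin{lemma}\label{lem:cone}
If $t_0$ is a multiple of $\ell$, $x'\in I_{t_0}$, and $k'\le\min(\ell,k-t_0)$, then $|C(x',k')|$ is at most the number of $\ell$-open points.
\end{lemma}

\noindent\textit{Proof.}
The current $f$ and $g$ lie between the saved ones, so $f^{t}(x')$ and $g^{t}(x')$ are in $I_{t_0+t}$.
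Thus if $(t,v)\in C(x',k')$ then $(t_0+t,v)$ is in $C$, and $x'$ is one of its sources.
\hfill$\Box$

\begin{figure}
{\sffamily\small
\begin{tabbing}
\hspace*{0.3in}\=\hspace*{0.25in}\=\hspace*{0.25in}\=\hspace*{0.25in}\=\hspace*{0.25in}\=\kill
\> save the bounds and compute $A$; if $A=0$ then return\\
\> for $\ell=1,2,4,\ldots,2^{\lceil\lg k\rceil}$ \quad\{a stage\}\\
\>\> repeat \quad\{a round\}\\
\>\>\> draw $\Theta(q\log n)$ independent uniform points of $C$; if none is $\ell$-open then end the stage\\
\>\>\> let $(t,v)$ be the first $\ell$-open point drawn, and $k'=t-t_0$\\
\>\>\> while $(t,v)$ has a source, let $x'$ be its middle source and do\\
\>\>\>\> if $\ell=1$ then empty $C(x',1)$ directly\\
\>\>\>\> else if $k'\le\ell/2$ then Empty$(x',k')$\\
\>\>\>\> else Empty$(x',\ell/2)$, followed by Empty$(f^{\ell/2}(x'),\,k'-\ell/2)$\\
\> Empty$(x,k)$
\end{tabbing}}
\vspace*{-0.15in}
\caption{The Procedure \textsf{Empty}$(x,k)$}\label{fig:empty}
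\hrulefill
\end{figure}

\medskip
Each iteration of the while loop makes $f^{k'}(x')=g^{k'}(x')$.
If this common value is at least $v$ then no position $\ge x'$ is a source, and otherwise no position $\le x'$ is.
So the loop has $O(\log n)$ iterations.

If more than $A/q$ points are $\ell$-open then with high probability a round finds one.
Suppose, accordingly, that each stage ends with at most $A/q$ points $\ell$-open.
Lemma~\ref{lem:cone}, applied with $\ell/2$, shows that every recursive call in stage $\ell$ is on a cone of size at most $A/q$.
For the second call of a pair this uses $f^{\ell/2}(x')\in I_{t_0+\ell/2}$.
The same bound holds for the final call, by the lemma with $t_0=0$ and $\ell\ge k$.

\subsection{Counting Passes}

We first bound the number of rounds in a stage.
For $(t,v)\in C$ and $x'\in I_{t_0}$, consider the optimal $(t-t_0)$-step error of \inter{x'+1}{v}, taken to be 0 if $x'\ge v$.
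It lies in $(\epslow,\epshigh)$ iff $x'$ is a source.
Among these errors, call the largest one below \epsopt\ the \textit{lower mark} of $(t,v)$, and the smallest one at least \epsopt\ its \textit{upper mark}, when they exist.
A mark is \textit{live} if it is in $(\epslow,\epshigh)$.
A point is $\ell$-open iff it has a live mark.

Suppose at least half of the live marks are lower marks, the other case being symmetric.
The point selected in a round is uniform among the $\ell$-open points.
So with probability at least $1/4$ it has a live lower mark that is at least the median of such marks.
At the end of the round \epslow\ is at least this mark, and hence at least a quarter of all live marks have been eliminated.
The expected number of live marks is therefore multiplied by at most $15/16$ in each round.
It starts at no more than $2n^2$, so with high probability a stage has $O(\log n)$ rounds.

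Let the algorithm give up if a stage or an evaluation of $E$ exceeds its $O(\log n)$ allowance, or if a recursive call finds its cone larger than $1/q$ times that of its caller.
Then every call makes $O(\log^3n)$ recursive calls, and the depth is at most $2\lg n/\lg q+1$.
The total number of calls is $(\log n)^{O(\log n/\log q)}$.
Since $q\ge\lg n$ this is at most $n^{6+o(1)}$, whatever the constants in the allowances.
Each call has polylogarithmically many chances to fail, so the probability of giving up is $O(1/n)$.

Apart from its recursive calls, a call stores $O(1)$ words and makes $O(q\log^4n)$ passes.
Alternatively, the sample points can be drawn and examined $q$ at a time.
This takes $O(\log^4n)$ passes per call, and $O(q)$ words of scratch space that all calls share.
These are the two bounds of Theorem~\ref{thm:upper}, and its last statement is the case $\lg q=\Theta(\sqrt{\log n\log\log n})$.

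\section{Final Comments}

For presorted data of unrestricted precision, and $(\log n)^a$ words of memory for a fixed $a\ge1$, the number of passes needed to find the optimal error for the worst $b$ lies between $2^{\Omega(\sqrt{\log n})}$ and $2^{O(\sqrt{\log n\log\log n})}$.
Thus the linear space of~\cite{Stout} can be reduced drastically with $n^{o(1)}$ passes, but polylogarithmic space and polylogarithmically many passes cannot be achieved together.
We have not closed the factor of $\sqrt{\log\log n}$ in the exponent.

Long numbers are necessary in any such lower bound, because bisection handles unweighted $B$-bit data in $O(B)$ passes.
In Theorem~\ref{thm:passes}, $B=O(b\log n)$, so in its range the dependence of bisection on $B$ is also nearly optimal once $b$ is superpolylogarithmic.
Asking for the steps instead of their error does not help.
Storing them takes $O(b)$ words and evaluating them takes one more pass, which changes only the constants in the proof of Theorem~\ref{thm:passes}.

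Theorem~\ref{thm:upper} extends to reduced isotonic regression, whose optimal error is $\epsilon=\max\{\epsopt,D(0,n)\}$.
Both terms are lower bounds.
To achieve $\epsilon$, keep an optimal partition and give each step the largest $y_i-\epsilon/w_i$ over all $i$ up to its right end.
These values are nondecreasing.
For $j$ in the step, $y_i-\epsilon/w_i\le y_j+\epsilon/w_j$ holds for $i\le j$ because $\epsilon\ge D(0,n)$, and for later $i$ in the step because $\epsilon\ge\epsopt$.

The third problem in~\cite{Stout}, weighted $k$-center on sorted points of a line, is the case where the $y_i$ are nondecreasing, so Theorem~\ref{thm:upper} applies to it.
Our lower bounds do not, since they rely on alternating high and low items.
We do not know whether that case can be solved with polylogarithmically many words and passes.

\end{document}
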